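# On Redundancy in the Projection Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract** When $k$ variables are eliminated from $m$ linear inequalities, the projection lemma gives one inequality in the remaining $d$ variables for each extreme ray of the projection cone. This cone depends only on the matrix $D$ of the eliminated variables. We ask how large $d$ must be before the other data can be chosen so that no ray is redundant. For full-dimensional polyhedra, we show that $d=2k+1$ suffices for every $D$ without zero rows, and that the factor two is necessary. If $k\ge3$ is fixed, $D$ is Gaussian and $m$ is large, then almost surely $d=2k$ suffices, whereas for $d\le 2k-4$ a positive fraction of the rays is redundant under every choice of the other data. Known topological obstructions give nothing beyond $d=k+1$. We also find the exact maximum number of facets of a projected polytope for $d\ge k+2$, and give corresponding results for parametric linear programs.

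## 1 Introduction

This paper studies how much of the output of block elimination can be irredundant. Consider the polyhedron

$$P\triangleq\{(x,y)\in\mathbb R^d\times\mathbb R^k\mid Cx+Dy\le b\},\tag{1}$$

given by $m$ inequalities. By the projection lemma, its projection onto the $x$-coordinates is

$$\pi P=\{x\mid w^T(b-Cx)\ge0\ \ \forall w\in W\},\qquad W\triangleq\{w\ge0\mid D^Tw=0\},\tag{2}$$

and the extreme rays of the *projection cone* $W$ suffice in (2).

Block elimination lists all of these rays. Jones, Kerrigan and Maciejowski [1] note that many of them may be redundant, and formulate a parametric linear program (PLP) that selects the irredundant ones. Since $W$ involves neither $C$, $b$ nor $d$, their construction raises a question. Given $D$, for which $d$ is there necessarily something to discard?

Let $d^\star(D)$ be the least $d$ for which some $C$ and $b$ make $P$ full-dimensional and give $\pi P$ one facet for each extreme ray of $W$. We prove the following.

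- If $D$ has no zero row, then $d^\star(D)\le2k+1$, whatever the value of $m$.
- If $k\ge3$ is fixed and the rows of $D$ are the first $m$ terms of a sequence of independent standard Gaussian vectors, then almost surely, for all large $m$,
$$2k-3\le d^\star(D)\le 2k.$$
- For $d\ge k+2$ and $m\ge d+k+1$, there is a polytope $P$ whose cone $W$ has the largest possible number of rays, none of them redundant.

The lower bound in the second item is the main result. It allows $C$ and $b$ to be chosen after $D$, with entries of any magnitude.

Earlier work falls into three groups. The first concerns the removal of redundancy [1–3] and the size of the output. The number of facets of $\pi P$ is $O(m^{\lfloor(d+k)/2\rfloor})$ and $O(m^{k+1})$, see for example [3, 4]. Amenta and Ziegler [5] determined the order of the maximum number of vertices, and Knox [6] studied facet numbers for $k=1$.

The second group is the closest to our question. If the rows of $D$ are copies of $k+1$ positively spanning vectors, then $W$ is the cone over a product of simplices, whose linear images are Minkowski sums. In this case a construction of Fukuda and Weibel [7] gives $d^\star\le k+2$, and a theorem of Sanyal [8] gives equality when there are enough copies. Sanyal's method, developed further in [9, 10], shows that the simplicial complex of supports of the rays does not embed in a sphere of dimension $d+k-1$. That complex has dimension at most $k$, so it always embeds when $d\ge k+2$. Our lower bound exceeds the limit of this method for $k\ge6$, and is asymptotically twice as large.

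The third group concerns neighborliness. Perles bounded the dimension of neighborly embeddings of smooth manifolds by considering tangent spaces, see [11]. One step of our proof uses the same idea. Here, however, the rows of $[C\ b]$ need not depend continuously on those of $D$. They may also occupy arbitrarily many scales, as in the lexicographic constructions of Padrol [12]. Most of the proof deals with this freedom.

Section 2 constructs projections without redundancy and Section 3 proves the lower bound. Section 4 gives an example, and Section 5 states what remains open.

### 1.1 Definitions and Notation

Throughout, $d,k\ge1$ and $P$ contains a point at which all inequalities in (1) are strict. If $D$ has no zero row, this means that $P$ is full-dimensional. Row $i$ of $D$ is written $D_i$. A *slack vector* is a vector of the form $f=b-Cx-Dy$. It satisfies $w^Tf=w^T(b-Cx)$ for $w\in W$.

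A *ray* is an extreme ray of $W$, or a vector spanning it, and $r(D)$ is the number of rays. The rays are the nonzero elements of $W$ of minimal support, so each support has at most $k+1$ elements.

Define

$$U(m,s)\triangleq\binom{\lfloor(m+s)/2\rfloor}{s}+\binom{\lfloor(m+s-1)/2\rfloor}{s}.$$

This counts the sequences $1\le i_1<\dots<i_s\le m$ of alternating parity, as one sees by mapping $i_j$ to $(i_j+j)/2$ or $(i_j+j-1)/2$. By the upper bound theorem [13], a polytope of dimension $m-s$ with at most $m$ facets has at most $U(m,s)$ vertices.

## 2 Avoiding Redundancy via Neighborly Polytopes

The constructions in this section adapt the classical proofs that the moment curve and its trigonometric version are neighborly [14].

**Lemma 2.1** *Suppose that for each ray $w$ there is a nonnegative slack vector that vanishes exactly on the support of $w$. Then $\pi P$ has $r(D)$ facets.*

*Proof* At the corresponding point $x$, the inequality of $w$ in (2) is tight. All the others are strict, because no other ray has its support inside that of $w$. The inequality of $w$ is also strict somewhere, so a small displacement of $x$ violates it alone. Thus (2), restricted to the rays, is an irredundant description of a full-dimensional polyhedron. □

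**Theorem 2.1** *Let $D$ have no zero row. Then there are $C$ and $b$ such that $\pi P$ has $r(D)$ facets in each of the following cases:*

*(i) $d\ge2k+1$;*

*(ii) $d\ge2k$, $k\ge2$, and no two rows of $D$ are linearly dependent.*

*Proof* Zero columns can be appended to $C$, so it suffices to treat the smallest $d$. Inequalities can be multiplied by positive numbers, so we may rescale the rows of $D$.

(i) Choose $g$ with $D_ig\ne0$ for all $i$, and rescale so that the numbers $t_i\triangleq D_ig$ are distinct. Set

$$b_i=1,\qquad C_i=(t_i^2,t_i^3,\dots,t_i^{2k+2}).$$

For every polynomial $p$ of degree at most $2k+2$ with $p(0)=1$, the vector $(p(t_i))_i$ is a slack vector. Its linear term is obtained by taking $y$ to be a multiple of $g$. For a ray with support $\sigma$, apply Lemma 2.1 with $p(t)=\prod_{i\in\sigma}(1-t/t_i)^2$.

(ii) For generic $g,g'$, the vectors $(D_ig,D_ig')$ are nonzero and pairwise linearly independent. Rescale them to the form $(\cos\varphi_i,\sin\varphi_i)$, and set

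$$b_i=1,\qquad C_i=(\cos j\varphi_i,\ \sin j\varphi_i)_{j=2,\dots,k+1}.$$

Every trigonometric polynomial of degree at most $k+1$ with constant term one now gives a slack vector. Use a positive multiple of $\prod_{i\in\sigma}(1-\cos(\varphi-\varphi_i))$. □

This proof uses only one or two columns of $D$. If $D$ may be chosen too, then all $k$ columns can be put to work.

**Theorem 2.2** *Let $d\ge k+2$ and $m\ge d+k+1$. The maximum number of facets of $\pi P$ over all full-dimensional polytopes of the form (1) is $U(m,k+1)$.*

*Proof* If $P$ is bounded, then the rows of $[C\ D]$ positively span $\mathbb R^{d+k}$. Hence $D$ has rank $k$ and $W$ contains a positive vector. The section $\{w\in W\mid\mathbf 1^Tw=1\}$ is then a polytope of dimension $m-k-1$ with at most $m$ facets, and so $r(D)\le U(m,k+1)$.

For the converse, set

$$t_i=(-1)^ii,\qquad D_i=(t_i,t_i^3,\dots,t_i^{2k-1}).$$

Any $k$ rows are independent. On a set $\sigma$ of $k+1$ rows, the linear dependence $w$ is given up to scale by

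$$w_it_i=\prod_{j\in\sigma\setminus\{i\}}(t_i^2-t_j^2)^{-1}.$$

The right-hand side alternates in sign along $\sigma$. Hence $\sigma$ supports a ray exactly when its elements alternate in parity, and $r(D)=U(m,k+1)$. Every index lies in such a set, so there is a positive $\bar w\in W$ with $\mathbf 1^T\bar w=1$.

Let $E_i$ list the $d$ powers $t_i^j$, $1\le j\le d+k$, that do not occur in $D_i$. Set $C_i=E_i-\bar w^TE$ and $b_i=1$. The matrix $[C\ D]$ has rank $d+k$ and is annihilated by $\bar w$, so $P$ is bounded. Every polynomial $p$ of degree at most $d+k$ with $\sum_i\bar w_ip(t_i)=1$ gives a slack vector. Since $d+k\ge2k+2$, Lemma 2.1 applies with positive multiples of $\prod_{i\in\sigma}(t-t_i)^2$. □

*Remark 2.1* The condition $d\ge k+2$ cannot be weakened. For fixed $k$ and $d\le k+1$ there are only $O(m^k)$ facets, while $U(m,k+1)\sim m^{k+1}/(2^k(k+1)!)$.

### 2.1 Parametric Linear Programs

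Consider the PLP

$$V(\theta)=\min_y\{c^Ty\mid C\theta+Dy\le b\},\qquad\theta\in\mathbb R^d,\tag{3}$$

and assume that $W_c\triangleq\{w\ge0\mid D^Tw=-c\}$ is nonempty. On $\pi P$, the function $V$ is the maximum of $w^T(C\theta-b)$ over the vertices $w$ of $W_c$. As in [1], a *region* is a maximal $d$-dimensional polyhedron on which $V$ is affine. There are at most as many regions as vertices.

**Corollary 2.1** *(i) If $D$ has no zero row and $d\ge2k-1$, then some $C$ and $b$ give one region for each vertex of $W_c$.*

*(ii) If $d\ge k$ and $m>k$, then the maximum number of regions, over all PLPs for which $W_c$ is a polytope of dimension $m-k$, is $U(m,k)$.*

*Proof* The support $\sigma$ of a vertex $w$ indexes independent rows of $D$. Suppose that a nonnegative slack vector at $\theta$ vanishes exactly on $\sigma$. By complementary slackness, $w$ is then the only dual optimizer. The same holds near $\theta$, because $y$ can be adjusted to keep exactly these rows active. So $w$ has a region of its own.

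For (i), repeat the proof of Theorem 2.1(i) with polynomials of degree $2k$.

For (ii), the upper bound is [13]. To attain it, take

$$t_i=(-1)^ii,\quad D_i=(-1,t_i,t_i^3,\dots,t_i^{2k-3}),\quad c=(1,0,\dots,0)^T,\quad b_i=t_i^{2k}.$$

Let $C_i$ list the $k$ remaining powers of degree less than $2k$, padded with zeros. The vertices of $W_c$ correspond to the alternating sets $\sigma$ of size $k$. Every monic polynomial of degree $2k$ gives a slack vector, and we use $\prod_{i\in\sigma}(t-t_i)^2$. □

## 3 Forcing Redundancy via Equidistributed Rows

We now show that, for a typical $D$, Theorem 2.1 is nearly optimal. Fix $k\ge2$ and $d$, and let $D$ consist of the first $m$ terms of a sequence with the following property.

**Assumption 3.1** The rows $D_1,D_2,\dots$ are unit vectors, and any $k$ of them are linearly independent. Their empirical distributions converge weakly to a measure $\nu$ that has the same null sets as the surface measure on the sphere.

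Independent standard Gaussian rows satisfy this almost surely after normalization.

Let $N\triangleq d+k+1$, and let $L$ be the column space of $[C\ D\ b]$. We regard its elements as functions of the row index. For $m\ge N$, call $(C,b)$ *generic* if all $N\times N$ minors of this matrix are nonzero. A set or tuple of indices is *blocked* if the only nonnegative function in $L$ that vanishes on it is zero.

**Theorem 3.1** *Let Assumption 3.1 hold and let $s\triangleq\lfloor(d+1)/2\rfloor+2$. There are $\varepsilon>0$ and $m_0$ such that, for all $m\ge m_0$ and all generic $(C,b)$, at least $\varepsilon m^s$ tuples in $\{1,\dots,m\}^s$ are blocked.*

The value of $s$ does not depend on $k$. Radon's theorem applied to $N+1$ rows would only give blocked sets of size about $(d+k)/2$. In the proof, a single well-chosen zero removes $k$ dimensions, and a Radon-type argument is applied to the remaining $d+1$.

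Suppose that the theorem is false. Then there is a sequence of generic instances with $m\to\infty$ in which the proportion of blocked tuples tends to zero. To retain all scales of $C$ and $b$, we pass to a nonprincipal ultraproduct of this sequence. We use the transfer principle and the Loeb measure in their standard forms [15].

The index set becomes a hyperfinite set $X$, and $L$ becomes an $N$-dimensional space of internal functions on $X$ over the hyperreals ${}^*\mathbb R$. Spans in $L$ are taken over ${}^*\mathbb R$. We write $\approx$ for equality up to an infinitesimal, and $\operatorname{st}$ for the standard part. The Loeb measure is a complete probability measure that gives an internal set $A\subseteq X$ the mass $\operatorname{st}(|A|/|X|)$. An internal set of positive measure is called *large*. We need the following facts.

- **(F1)** Every measurable set of positive measure contains a large set. An internal function has a measurable standard part, with values in $[-\infty,\infty]$, and attains its extrema on nonempty internal subsets of $X$.
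- **(F2)** A nonzero element of $L$ has fewer than $N$ zeros, by genericity.
- **(F3)** The map $i\mapsto\operatorname{st}D_i$ has distribution $\nu$, by weak convergence.

For a tuple $\tau$ of length $j\le s$, let $B(\tau)$ be the proportion of its extensions to $X^s$ that are blocked. Call a finite set $T\subset X$ *typical* if $B(\tau)\approx0$ for every tuple of at most $s$ distinct elements of $T$, including the empty tuple. The empty set is typical by our supposition. For $j<s$, the number $B(\tau)$ is the average of $B(\tau,i)$ over $i\in X$. Markov's inequality gives the first part of the next fact. The second part holds because every extension of a blocked tuple is blocked.

- **(F4)** If $T$ is typical, then so is $T\cup\{i\}$ for almost every $i$. No subset of a typical set with at most $s$ elements is blocked.

We will select finitely many indices, one at a time, each from a set of positive measure. By (F4), we can and do keep them distinct and keep the set of all selected indices typical. The goal is to find a blocked subset with at most $s$ elements.

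We first separate the functions in $L$ that vary on a single scale from the others. A tuple $F=(F_1,\dots,F_a)\in L^a$, $a\ge k$, is *tame* on a large set $\Omega$ if:

- **(T1)** $F(i)$ is finite and $(F_1(i),\dots,F_k(i))\approx D_i$ for all $i\in\Omega$;
- **(T2)** for every nonzero $\xi\in\mathbb R^a$, the set $\{i\in\Omega\mid\xi^TF(i)\approx0\}$ is null.

By (F3), the columns of $D$ are tame on $X$. Tameness is preserved when $\Omega$ is replaced by a large subset, or when $F$ is changed infinitesimally on $\Omega$. A tame tuple is linearly independent, as one sees by normalizing a dependence and taking its standard part. Hence $a\le N$.

From now on, $a$ is the **largest length of a tame tuple on any large set**, and $\rho\triangleq N-a$.

**Lemma 3.1** *Let $F\in L^a$ be tame on $\Omega$ and let $\psi\in L\setminus\operatorname{span}F$. There are large sets $\Omega^-,\Omega^+\subseteq\Omega$, a scalar $\lambda\ne0$ and a function $\phi\in\lambda\psi+\operatorname{span}F$ such that $\phi\approx0$ on $\Omega^-$ and $|\phi|\ge1$ on $\Omega^+$.*

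*Proof* Let $M(f)$ be the $\lceil|\Omega|/2\rceil$-th smallest value of $|f|$ on $\Omega$. By (F2), $M$ is positive on $L\setminus\{0\}$. On a finite-dimensional real space, a continuous, positively homogeneous function that is positive away from zero attains its minimum on every affine subspace. By transfer, $M$ attains a positive minimum on $\psi+\operatorname{span}F$. Rescaling a minimizer gives a function $\psi'$ with

$$1=M(\psi')\le M(\psi'+g)\qquad\forall g\in\operatorname{span}F.$$

The set $\{i\in\Omega\mid|\psi'(i)|\le1\}$ is large, and $(F,\psi')$ satisfies (T1) on it. By the maximality of $a$, it violates (T2). So $\xi^TF+\xi_0\psi'\approx0$ on a large subset $\Omega^-$, for some real $(\xi,\xi_0)\ne0$. Since $F$ is tame, $\xi_0\ne0$.

Put $\phi=\psi'+\xi^TF/\xi_0$. Then $\phi\approx0$ on $\Omega^-$. Also $M(\phi)\ge1$, so $|\phi|\ge1$ on at least half of $\Omega$. □

The next lemma completes a tame tuple to a basis of $L$ whose other members are all negligible on one large set.

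**Lemma 3.2** *There are a tuple $F\in L^a$ that is tame on a large set $\Omega$, a typical set $\{v_1,\dots,v_\rho\}$, functions $\psi_1,\dots,\psi_\rho\in L$ and large sets $\Omega_1,\Omega_2,\Omega_3\subseteq\Omega$ with the following properties.*

*(i) Every $f\in L$ can be written as*

$$f=\gamma^TF+\sum_{j=1}^\rho f(v_j)\psi_j,\qquad\gamma\in{}^*\mathbb R^a.\tag{4}$$

*(ii) For each $j$ there is $l\in\{1,3\}$ such that $\min_{\Omega_l}|\psi_j|>0$ and*

$$\max_{\Omega_2}|\psi_j|\,\Big/\,\min_{\Omega_l}|\psi_j|\approx0.$$

*Proof* Start with any $F\in L^a$ that is tame on some $\Omega$. Suppose that $v_1,\dots,v_j$ have been selected with $j<\rho$, and that

$$L_j\triangleq\{f\in L\mid f(v_1)=\dots=f(v_j)=0\}$$

has dimension $N-j$ and contains the entries of $F$. Apply Lemma 3.1 to some $\psi\in L_j\setminus\operatorname{span}F$, and select $v_{j+1}\in\Omega^+$. Replace $\Omega$ by $\Omega^-$, and replace $F$ by

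$$F-F(v_{j+1})\,\phi/\phi(v_{j+1}).$$

This change is infinitesimal on $\Omega^-$, so the new tuple is tame there. Its entries lie in $L_{j+1}$, which has dimension $N-j-1$ because $\phi\in L_j$ and $\phi(v_{j+1})\ne0$.

After $\rho$ steps we have $L_\rho=\operatorname{span}F$. Choose $\psi_j\in L$ equal to one at $v_j$ and zero at the other selected indices. Then (i) holds, and it continues to hold if elements of $\operatorname{span}F$ are added to the $\psi_j$.

For large sets $A,A'\subseteq\Omega$, say that $A$ *$j$-dominates* $A'$ if some $\phi\in\psi_j+\operatorname{span}F$ satisfies $\min_A|\phi|>0$ and $\max_{A'}|\phi|/\min_A|\phi|\approx0$. This relation passes to large subsets.

Any two large sets $A,A'\subseteq\Omega$ have large subsets of which one $j$-dominates the other. To see this, apply Lemma 3.1 to $\psi_j$ on $A$, obtaining $\phi$, $A^-$ and $A^+$. If $\phi\approx0$ on a large subset of $A'$, then $A^+$ dominates that subset. Otherwise $|\phi|$ exceeds a positive real number on a large subset of $A'$, and this subset dominates $A^-$.

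By Ramsey's theorem, there is an integer $R$ such that every coloring of the pairs in $\{1,\dots,R\}$ with $2^\rho$ colors has a monochromatic triangle. Start with $A_1=\dots=A_R=\Omega$. Shrink these sets finitely many times, until for every pair of them and every $j$, one $j$-dominates the other. Color a pair $n<n'$ by the set of $j$ for which $A_{n'}$ $j$-dominates $A_n$.

Let $\Omega_1,\Omega_2,\Omega_3$ be the sets of a monochromatic triangle, in increasing order of index. If $j$ belongs to its color, then $\Omega_3$ $j$-dominates $\Omega_2$. If not, then $\Omega_1$ $j$-dominates $\Omega_2$. Replacing each $\psi_j$ by the function that witnesses this domination proves (ii). □

The following lemma supplies the zero that removes $k$ dimensions. It is a version of the theorem of Anderson and Klee [16] on singular points of convex sets, and we include the standard argument.

**Lemma 3.3** *Let $F\in L^a$ be tame on $A$, let $p\triangleq\operatorname{st}F$, and for $u\in A$ define*

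$$K(u)\triangleq\{\xi\in\mathbb R^a\mid\xi^Tp(u)=0,\ \ \xi^Tp(i)\ge0\ \ \forall i\in A\}.$$

*Then $\dim K(u)\le a-k$ for almost every $u\in A$.*

*Proof* Let $\Gamma\subseteq\mathbb R^a$ be the closed convex cone generated by $p(A)$. Its normal cone at $p(u)$ is $-K(u)$. Let $Z$ be the set of points of $\Gamma$ whose normal cone has dimension at least $a-k+1$.

The nearest-point map $\Pi$ onto $\Gamma$ is Lipschitz, and $\Pi^{-1}(z)$ is a translate of the normal cone at $z$. For $z\in Z$, this convex set meets some $(k-1)$-dimensional affine subspace defined over $\mathbb Q$. Hence $Z$ is covered by countably many Lipschitz images of $\mathbb R^{k-1}$.

The projection $Z'$ of $Z$ onto the first $k$ coordinates therefore has Lebesgue measure zero. Since $Z'$ is invariant under positive scaling, it meets the unit sphere in a $\nu$-null set. By (T1), $p(u)\in Z$ implies $\operatorname{st}D_u\in Z'$. The claim follows from (F3). □

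*Proof of Theorem 3.1* Take the objects of Lemma 3.2 and write $p=\operatorname{st}F$ on $\Omega$. Apply Lemma 3.3 with $A=\Omega_2$, and select $u\in\Omega_2$ such that

$$H\triangleq\operatorname{span}K(u)\quad\text{has dimension}\quad h\le a-k.$$

Let $\bar p(i)$ be the orthogonal projection of $p(i)$ onto $H$. By (T2), a proper subspace of $H$ contains $\bar p(i)$ only for a null set of $i\in\Omega$. We can therefore select $e\in\Omega_1$, $e'\in\Omega_3$ and $z_1,\dots,z_h\in\Omega_2$ such that any $h$ of the vectors $\bar p(e),\bar p(z_1),\dots,\bar p(z_h)$ form a basis of $H$.

For real $\eta$, define $\alpha_l\in\mathbb R$ and $\beta_j\in{}^*\mathbb R$ by

$$\bar p(e)+\eta\,\bar p(e')=\sum_{l=1}^h\alpha_l\,\bar p(z_l),\qquad\beta_j=\psi_j(e)+\eta\,\psi_j(e').\tag{5}$$

Each $\alpha_l$ is an affine function of $\eta$ that is nonzero at $\eta=0$. The standard part of $\beta_j/\max\{|\psi_j(e)|,|\psi_j(e')|\}$ is also an affine function of $\eta$ that is not identically zero. Fix $\eta\ne0$ at which none of these functions vanishes. Lemma 3.2(ii) then gives

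$$\psi_j/\beta_j\approx0\quad\text{on }\Omega_2,\qquad j=1,\dots,\rho.\tag{6}$$

Consider the linear functional

$$\Lambda(f)\triangleq f(e)+\eta f(e')-\sum_{j=1}^\rho\beta_jf(v_j)-\sum_{l=1}^h\alpha_lf(z_l).$$

It involves $2+\rho+h\le2+N-k=d+3$ distinct indices, all with nonzero coefficients. Choose $\kappa\in\{1,-1\}$ so that at most half of the coefficients of $\kappa\Lambda$ are negative. Let $\sigma$ consist of $u$ and the indices with these negative coefficients. Then

$$|\sigma|\le\lfloor(d+3)/2\rfloor+1=s.$$

By (F4), there is a nonzero $f\in L$ with $f\ge0$ that vanishes on $\sigma$. Every term of $\kappa\Lambda(f)$ is nonnegative.

Write $f$ as in (4). By (5),

$$f(e)+\eta f(e')-\sum_j\beta_jf(v_j)=\gamma^T\big(F(e)+\eta F(e')\big).$$

The terms on the left have a common sign, so for each $j$,

$$|\beta_jf(v_j)|\le\|\gamma\|\,\|F(e)+\eta F(e')\|.\tag{7}$$

If $\gamma=0$, then (7) and (4) give $f=0$. We may therefore scale $f$ so that $\|\gamma\|=1$. Put $\xi=\operatorname{st}\gamma$, which is a unit vector.

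The right-hand side of (7) is finite. By (6), the sum in (4) is infinitesimal on $\Omega_2$, and so

$$f(i)\approx\xi^Tp(i)\qquad\forall i\in\Omega_2.$$

Since $f\ge0$ and $f(u)=0$, we obtain $\xi\in K(u)\subseteq H$. In particular $\xi^Tp=\xi^T\bar p$ on $\Omega$, and (5) yields

$$\Lambda(f)\approx\xi^T\Big(\bar p(e)+\eta\,\bar p(e')-\sum_l\alpha_l\,\bar p(z_l)\Big)=0.$$

The terms of $\Lambda(f)$ have a common sign, so each of them is infinitesimal. As the $\alpha_l$ are nonzero real numbers, $\xi^T\bar p(z_l)=0$ for all $l$. The vectors $\bar p(z_l)$ span $H$, and therefore $\xi=0$. This is a contradiction. □

*Remark 3.1* For even $d$, the value $s=d/2+2$ is best possible. The construction of Theorem 2.1(ii), with degree $d/2+1$, makes every set of $d/2+1$ indices the exact zero set of a nonnegative function in $L$. The corresponding rows of $[C\ D\ b]$ are independent, so this property survives a small generic perturbation.

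We can now prove the main result, which needs no genericity of $C$ and $b$.

**Theorem 3.2** *Let Assumption 3.1 hold and let $1\le d\le2k-4$. There are $\varepsilon>0$ and $m_0$ such that, for all $m\ge m_0$ and all $C$ and $b$ for which $P$ is full-dimensional, $\pi P$ has at most $(1-\varepsilon)\,r(D)$ facets.*

*Proof* We first count the rays with blocked support for generic $(C,b)$. All constants below are positive and independent of $m$, $C$ and $b$, and $m$ is taken large.

Since $s\le k$, Theorem 3.1 gives at least $\varepsilon_1m^k$ blocked $k$-tuples. By Assumption 3.1, there is $\delta>0$ such that at most $\varepsilon_1m^k/2$ of the $k$-tuples of rows of $D$ have a determinant of absolute value less than $\delta$.

For any other tuple $\tau$, the interior of $-\operatorname{cone}\{D_i\mid i\in\tau\}$ contains a spherical cap whose radius depends only on $\delta$ and $k$. Every cap of this radius contains a member of a fixed finite family of open caps. It therefore contains at least $\varepsilon_2m$ rows. Each such row completes $\tau$ to the support of a ray, and each ray arises at most $(k+1)!$ times. Thus at least $\varepsilon m^{k+1}\ge\varepsilon\,r(D)$ rays have blocked support.

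Now let $(C,b)$ be arbitrary, and let $x_0$ satisfy the inequalities of all rays strictly. For each facet $G$ of $\pi P$, choose a point $x_G$ just beyond its relative interior. At $x_G$, the inequalities of the rays that define $G$ are violated, and those of the other rays hold strictly. These strict relations at $x_0$ and $x_G$ persist for a nearby generic pair $(C',b')$. Such a pair exists because any $k$ rows of $D$ are independent.

On the segment from $x_0$ to $x_G$ there is a point $x$ at which all perturbed inequalities hold and that of some ray $w_G$ defining $G$ is tight. By (2), there is $y$ with $f=b'-C'x-Dy\ge0$. This vector is nonzero by genericity, and $w_G^Tf=0$. So the support of $w_G$ is not blocked for $(C',b')$. Different facets give different rays, and the result follows. □

For $k\ge3$, Theorems 2.1(ii) and 3.2 give $2k-3\le d^\star(D)\le2k$ for all large $m$. There is a corresponding bound for PLPs.

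**Corollary 3.1** *Let Assumption 3.1 hold, fix $c\ne0$ and let $1\le d\le2k-6$. There is $\varepsilon>0$ such that, for all large $m$ and all $C$ and $b$ for which $P$ is full-dimensional, the number of regions of (3) is at most $1-\varepsilon$ times the number of vertices of $W_c$.*

*Proof* Here $s\le k-1$. For generic data, a positive proportion of the $(k-1)$-tuples $\tau$ are therefore blocked and have $|\det(c,D_\tau^T)|\ge\delta$, for a fixed $\delta>0$. Each row in the interior of the cone generated by $-c^T$ and the $-D_i$, $i\in\tau$, completes $\tau$ to the support of a vertex. As before, at least $\varepsilon m^k$ of the at most $m^k$ vertices have blocked support.

For arbitrary data, choose a parameter in the interior of each region. The sets of optimal vertices at these parameters are disjoint. After a small generic perturbation, each parameter is still admissible and has an optimal vertex from its original set. By complementary slackness, the support of that vertex is not blocked. □

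## 4 Example

Take $k=d=2$ and $m=4$ in Corollary 2.1(ii). The PLP is

$$V(\theta)=\min_y\ y_1\quad\text{s.t.}\quad-y_1+ty_2+t^2\theta_1+t^3\theta_2\le t^4,\qquad t\in\{-1,2,-3,4\}.$$

The dual polytope has $U(4,2)=4$ vertices, one for each pair $t'<0<t''$. Equating the slack with $(t-t')^2(t-t'')^2$ gives a parameter at which that vertex alone is optimal.

| $(t',t'')$ | Affine piece of $V$ | Parameter $\theta$ | $V(\theta)$ |
|---|---|---|---|
| $(-1,2)$ | $2(\theta_1+\theta_2-3)$ | $(3,2)$ | $4$ |
| $(-3,2)$ | $6(\theta_1-\theta_2-7)$ | $(11,-2)$ | $36$ |
| $(-3,4)$ | $12(\theta_1+\theta_2-13)$ | $(23,2)$ | $144$ |
| $(-1,4)$ | $4(\theta_1+3\theta_2-13)$ | $(-1,6)$ | $16$ |

The difference between structured and typical matrices appears for larger $k$. For $k=10$ and large $m$, the matrix of Theorem 2.2 has $d^\star=12$, even though its cone has the largest possible number of rays. A Gaussian matrix of the same size has $17\le d^\star\le20$.

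## 5 Conclusions

When $k$ variables are eliminated and $D$ has no zero row, $2k+1$ remaining variables suffice to make every ray of the projection cone irredundant. When $k\ge3$ and $D$ has many equidistributed rows, $2k-4$ do not suffice. In that range, the PLP of [1] discards a positive fraction of the rays for every choice of $C$ and $b$ that makes $P$ full-dimensional.

Two points are not settled. The threshold for equidistributed rows is located only among the four values $2k-3,\dots,2k$. The proof also gives no explicit values for $\varepsilon$ and $m_0$, and does not decide whether the proportion of irredundant rays tends to zero for $k+2\le d\le2k-4$.
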